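# Parallel scheduling of unit task trees: short proofs of the memory–makespan lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eyraud-Dubois, Marchal, Sinnen and Vivien proved that no algorithm for scheduling task trees on processors with a shared memory approximates both the makespan and the peak memory within constant factors, even with unit tasks and unit files. They refined this result in two further theorems for a fixed number $p$ of processors. We derive all three theorems from one short count on a tree that can be processed with three units of memory. The count shows that, for $p\ge2$, a makespan ratio $\alpha$ and a memory ratio $\beta$ that hold for all such trees satisfy

$$\alpha\ \ge\ 1+\frac{p-1}{\min\{p,\ 3\beta/2\}}.$$

This is stronger than both refinements. We also shorten the proof that the bi-objective problem is NP-complete when $p$ is part of the input. Finally, for unit tasks and files, a list schedule shows that the term $3\beta/2$ cannot be replaced by anything smaller than $\lfloor\beta\rfloor$.

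## 1 Introduction

When a tree of tasks is executed, the result of each task stays in memory until its parent has used it. Working on several branches at once saves time, but leaves more results waiting. This conflict arises, for instance, in sparse matrix factorization.

Eyraud-Dubois, Marchal, Sinnen and Vivien [3] showed that the conflict is already unavoidable in the *pebble game model*, where all tasks take unit time and all results have unit size. Write $\alpha$ for the approximation ratio of an algorithm for the makespan, and $\beta$ for its ratio for the peak memory. Their main theorem and its two refinements, for $p\ge 2$ processors, are:

- **(A)** $\alpha$ and $\beta$ cannot both be constants independent of $p$ [3, Theorem 2].
- **(B)** $\alpha\beta\ge 2p/(\lceil\log p\rceil+2)$ [3, Theorem 3].
- **(C)** If $\alpha=1$, then $\beta\ge p-1$ [3, Theorem 4].

They also proved that meeting given bounds on both objectives is NP-complete [3, Theorem 1].

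We reprove these four results without using any statement from [3]. Our contributions, all in the pebble game model, are:

- An NP-completeness proof that reads a bin packing directly from the odd steps of a schedule (Theorem 1).
- A proof of (A) in a few lines (Theorem 2).
- A single count that gives (A), (B) and (C) together (Theorem 3). It removes the logarithm from (B), and replaces (C) by the statement that no memory ratio depending only on $p$ is possible when $\alpha<2-1/p$.
- A schedule showing that the threshold $2-1/p$ is exact (Theorem 4). This complement plays no part in the other proofs.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the new proofs, and Section 5 the complementary schedule.

## 2 Background and Related Work

### 2.1 Memory-aware scheduling of trees

On one processor, a memory-optimal traversal of a tree can be found in polynomial time, by work going back to Sethi and Ullman [9] and Liu [7]. The parallel problem was introduced by Marchal, Sinnen and Vivien [8], who gave the first proofs of NP-completeness and of (A). Both proofs were simplified in [3], which also added (B) and (C). Aupy, Brasseur and Marchal [1] later gave a scheduler that respects a memory bound. We know of no proofs of the four results simpler than those of [3].

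### 2.2 The earlier proofs

The three lower bounds of [3] use three different trees.

- Statement (A) applies a lemma on average memory usage to a two-level tree. The optimal memory of that tree grows with its size and has to be computed.
- Statement (B) applies the same lemma to a binary tree with further subtrees attached, and distinguishes cases by the parity of $p$.
- Statement (C) requires an exactly balanced optimal schedule, and an exchange argument that puts optimal schedules into a normal form.

The NP-completeness proof also rearranges schedules by an exchange argument.

Our lower bounds use one family of trees, whose optimal memory is at most 3 whatever their size. We never determine an optimal makespan, and we need no case analysis or exchange argument. The proof of (A) in [3] was already short, so the largest savings are in the other three results.

Several ingredients are borrowed. Theorem 2 keeps the averaging idea of [3, 8] in its simplest form. The tree of Theorem 1 is theirs, up to its parameters. Trees shaped like our combs appear in [3, Section 5.2] as bad inputs for two particular heuristics, and the proof of (C) already uses long chains to force work to be done early. What we add is that combs, with suitable lengths, defeat every schedule.

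### 2.3 List scheduling and work stealing

The expression $1+(p-1)/q$ is Graham's bound for a list schedule on $q$ processors against an optimal schedule on $p$ processors [5]. The tree of Theorem 3 imitates the classical bad input for list scheduling, which has one long job and many short ones. Section 5 combines Graham's analysis, the work-stealing space argument of Blumofe and Leiserson [2], and the time reversal between in-trees and out-trees [6].

## 3 Model and objectives

### 3.1 Application model

The input is a rooted tree with $n$ nodes. Time is divided into steps $1,2,\dots$. A *schedule* on $p$ processors assigns a step $\sigma(v)$ to each node $v$. Each step receives at most $p$ nodes, and each node comes strictly after its children.

Each node $v$ produces one file of unit size. This file is in memory at the steps $t$ with

$$\sigma(v)\ \le\ t\ \le\ \sigma(\mathit{parent}(v)).$$

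The file of the root is in memory only at the root's step.

Allowing real start times $s(v)\ge0$ would change nothing. Indeed, set $\sigma(v)=\lfloor s(v)\rfloor+1$. Step $t$ then has exactly the running nodes and stored files that the original schedule has just before time $t$, and the root finishes no later.

### 3.2 Platform model and objectives

The processors are identical and share one memory. The *makespan* $C$ of a schedule is the step of the root. Its *peak memory* $M$ is the largest number of files in memory at one step. Let $C^*$ and $M^*$ be the minima of these two quantities, taken separately over all schedules of the tree on $p$ processors.

**Definition 1.** A pair of real numbers $\alpha,\beta\ge1$ is *achievable on $p$ processors* if every tree has a schedule on $p$ processors with $C\le\alpha C^*$ and $M\le\beta M^*$.

The approximation ratios of any algorithm form an achievable pair. Lower bounds on achievable pairs therefore apply to all algorithms, whatever their running time. They also apply to algorithms for weighted trees, of which unit trees are a special case.

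## 4 Complexity results in the pebble game model

### 4.1 NP-completeness

We use one outside result. In Bin Packing, we are given positive integers $a_1,\dots,a_r$, $B$ and $m$, and must decide whether the $a_i$ can be distributed among $m$ bins, each of sum at most $B$. This problem is NP-complete even when all numbers are written in unary [4, problem SR1].

**Theorem 1.** *Given a tree, a number $p$ of processors, and bounds on the makespan and the peak memory, it is NP-complete to decide whether some schedule meets both bounds.*

*Proof.* Empty steps can be deleted, so a schedule with at most $n$ steps serves as a certificate.

Given a unary instance of Bin Packing, let $K=r+1$. Build a tree whose root has children $N_1,\dots,N_r$, where $N_i$ has $Ka_i$ children, all leaves. Take $p=KB$, makespan bound $2m+1$ and memory bound $KB+r$. This instance has polynomial size.

Suppose that a packing exists. For the items $i$ of bin $j$, process the leaves of the $N_i$ at step $2j-1$, and the $N_i$ themselves at step $2j$. Process the root at step $2m+1$. Each step has at most $KB$ nodes. Before the last step, the memory holds at most $KB$ files of leaves and $r$ other files. At the last step it holds $r+1$ files. Both bounds are met.

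Conversely, suppose that a schedule meets both bounds. Then $2\le\sigma(N_i)\le 2m$. The files of all the leaves of $N_i$ are in memory at both steps $\sigma(N_i)-1$ and $\sigma(N_i)$. One of these steps is odd, say $2j-1$ with $1\le j\le m$. Put item $i$ in bin $j$. Counting the files in memory at step $2j-1$ gives

$$K\sum_{i\text{ in bin }j}a_i\ \le\ KB+r\ <\ K(B+1).$$

Hence each bin has sum at most $B$. ∎

### 4.2 Joint minimization of both objectives

A *comb* consists of chains $T_0,\dots,T_r$ with $r\ge1$, called *teeth*, and a *spine* of $r$ further nodes $s_1,\dots,s_r$. The children of $s_1$ are the top nodes of $T_0$ and $T_1$. For $i\ge2$, the children of $s_i$ are $s_{i-1}$ and the top node of $T_i$.

```
T0 ──► s1 ──► s2 ──► ··· ──► sr   (root)
       ▲      ▲              ▲
       T1     T2             Tr
```

*Figure 1: A comb. Each $T_i$ is a chain, and arrows point to parents.*

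**Lemma 1.** *Every comb has $M^*\le3$.*

*Proof.* Process $T_0,T_1,s_1,T_2,s_2,\dots$ in this order, one node per step. A tooth uses at most two files at a time, while at most one other file waits. A spine node uses three files, while no other file waits. ∎

Statement (A) follows at once.

**Theorem 2.** *If $p>6\alpha\beta$, then $(\alpha,\beta)$ is not achievable on $p$ processors. Hence no algorithm has constant approximation ratios for both the makespan and the peak memory.*

*Proof.* Take the comb with $p$ teeth of $p$ nodes each. Processing the teeth in parallel and then the spine gives $C^*\le2p$. A running node has its own file in memory, so any schedule processes at most $M$ nodes per step. If it meets both ratios, then

$$p^2\ \le\ M\cdot C\ \le\ 3\beta\cdot2\alpha p,$$

that is, $p\le6\alpha\beta$. ∎

For a fixed $p$, we make the first tooth much longer than the others. A fast schedule processes the short teeth alongside the long one. Their files must then wait for the spine, and a schedule with little memory has no room for them.

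**Theorem 3.** *Let $p\ge2$. If $(\alpha,\beta)$ is achievable on $p$ processors, then*

$$\alpha\ \ge\ 1+\frac{p-1}{q},\qquad\text{where } q=\min\{p,\ 3\beta/2\}.$$

*Proof.* For an integer $k\ge2$, take the comb in which $T_0$ has $k^2$ nodes and there are $(p-1)k$ *short* teeth of $k$ nodes each. One processor can process $T_0$ while each of the others processes $k$ short teeth. Finishing with the spine gives

$$C^*\ \le\ k^2+(p-1)k .$$

Consider a schedule that meets both ratios. By Lemma 1, it has $M\le3\beta$.

**The first $k^2$ steps.** No spine node is processed in these steps, because every spine node is an ancestor of all of $T_0$. So each tooth that has been started has a file in memory at step $k^2$, namely that of its highest processed node. Hence at most $3\beta$ short teeth have been started. The other short teeth contain at least $((p-1)k-3\beta)(k-1)$ non-leaf nodes.

**The remaining steps.** A running non-leaf node of a tooth uses two files, its own and its child's. Nodes running at the same step use disjoint files, since neither is a child of the other. So at most $\min\{p,M/2\}\le q$ such nodes are processed per step.

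Therefore

$$\alpha\,\bigl(k^2+(p-1)k\bigr)\ \ge\ C\ \ge\ k^2+\frac{((p-1)k-3\beta)(k-1)}{q}.$$

Divide by $k^2$ and let $k\to\infty$. ∎

**Corollary 1.** *Let $p\ge2$. Every pair $(\alpha,\beta)$ achievable on $p$ processors satisfies*

$$\alpha\beta\ \ge\ \frac{2p+1}{3}\qquad\text{and}\qquad\alpha\ \ge\ 2-\frac1p .$$

*In particular, (A), (B) and (C) hold.*

*Proof.* From $q\le3\beta/2$ we get $\alpha\beta\ge\beta+\frac23(p-1)\ge\frac{2p+1}{3}$. This bound tends to infinity with $p$, which gives (A). It exceeds $2p/(\lceil\log p\rceil+2)$ because $\lceil\log p\rceil\ge1$, which gives (B).

From $q\le p$ we get $\alpha\ge2-1/p>1$. Thus a makespan-optimal algorithm has no finite memory ratio on $p$ processors, which gives (C). ∎

## 5 A list schedule close to the lower bound

The proofs of the results of [3] are now complete. This section shows that the count in Theorem 3 loses little.

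**Theorem 4.** *In the pebble game model, for all integers $1\le q\le p$, the pair $\bigl(1+\frac{p-1}{q},\ q\bigr)$ is achievable on $p$ processors.*

*Proof.* We build the schedule in reversed time, which changes neither objective. Parents now precede their children, and the file of a node is in memory from its parent's step to its own. Call an unprocessed node *ready* if it is the root or its parent has been processed. The files in memory at a step are those of the ready nodes and those of the children of the running nodes.

Spreading the nodes of one step over consecutive steps does not increase the peak memory. So there is a reversed one-processor schedule $\pi$ with peak memory $M^*$. Write $u\prec v$ if $\pi$ processes $u$ before $v$.

**The schedule.** We use only $q$ processors. The unprocessed nodes form disjoint subtrees rooted at the ready nodes, and each subtree is owned by one processor. Initially, one processor owns the whole tree. Each step has two phases.

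1. While some processor owns no subtree and another owns at least two, the former steals one subtree from the latter.
2. Each processor that owns a subtree processes the $\prec$-first node it owns, and keeps the subtrees rooted at that node's children. This node is ready, since parents precede children in $\pi$.

**Memory.** Suppose that processor $P$ processes $v$ while owning another ready node $u$. Consider the period since the last steal by $P$, or since the start if there was none. During this period $P$ gains no node, so it processes nodes in the order $\prec$.

The period began with a single subtree, whose root $P$ processed at once. So $u$ is a non-root node of that subtree. Its parent was processed by $P$ during the period, since otherwise $u$ would have been stolen along with its parent. Hence $\mathit{parent}(u)\prec v\prec u$.

Consequently, when $\pi$ processes $v$, its memory holds the files of all the ready nodes owned by $P$, and those of the children of $v$. There are thus at most $M^*$ of these files. Summing over the processors gives $M\le qM^*$.

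**Makespan.** Let $h$ be the largest number of nodes on a path from the root to a leaf. If one of the $q$ processors is idle at some step, then no processor owns two subtrees. All ready nodes are then processed, and the height of the remaining forest drops by one. There are at most $h$ such steps, each with at most $q-1$ idle processors. Since $n\le pC^*$ and $h\le C^*$,

$$qC\ \le\ n+(q-1)h\ \le\ (p+q-1)\,C^*. \qquad\blacksquare$$

Taking $q=\min\{p,\lfloor\beta\rfloor\}$ shows that the term $3\beta/2$ in Theorem 3 cannot be replaced by anything smaller than $\lfloor\beta\rfloor$. Taking $q=p$ shows that the bound $\alpha\ge2-1/p$ is attained.

## 6 Conclusion

The three inapproximability theorems of [3] for unit trees all follow from one count on a comb, and the NP-completeness theorem follows from looking at every other step of a schedule.

For unit trees on $p\ge2$ processors, a makespan ratio $\alpha$ is compatible with a finite memory ratio if and only if $\alpha\ge2-1/p$. For $2-1/p\le\alpha\le p$, the best memory ratio lies between

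$$\frac23\cdot\frac{p-1}{\alpha-1}\qquad\text{and}\qquad\left\lceil\frac{p-1}{\alpha-1}\right\rceil .$$

We have not determined its exact value in general.
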